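\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Almost sure iteration counts for grid-sequenced semismooth Newton methods applied to box-constrained problems with smoothing operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many steps the semismooth Newton method takes to reach the exact discrete solution of a box-constrained linear-quadratic problem when each grid inherits its initial active sets from the next coarser one. The controls are piecewise linear with lumped mass, and the bounds are nonzero constants. Under smoothing and approximation conditions on the operator we show that in $d$ dimensions, for all $L^2$ data outside a Gauss null set, at most $\lfloor\log_2d\rfloor+2$ linear systems are solved on every sufficiently fine grid. Lower bounds are proved for $d\ge2$ under further regularity conditions, which we verify for Poisson's equation on uniform meshes of the square and the cube, and for Gaussian blurring. For almost all data with a nonempty, nondegenerate, interior free boundary, the upper bound is attained on infinitely many grids, and on all fine grids if $d$ is not a power of two. For $d=3$ the count is thus eventually exactly three. The exceptional set cannot be removed: for a residual set of such data the count is unbounded.
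\end{abstract}

\section{Introduction}
The aim of this article is to count the outer iterations of the semismooth Newton method (SSNM) for discretizations of the problem
\begin{equation}\label{eq:cont}
\text{minimize }\ \tfrac12\|Ku-y\|^2+\tfrac\beta2\|u\|^2\quad\text{subject to }\ a\le u\le b\ \text{ a.e. in }\Omega .
\end{equation}
Here $\Omega\subset\R^d$, $K$ is a smoothing operator on $L^2(\Omega)$, $\beta>0$ is fixed, and $y$ is the data. Throughout, $a<b$ are nonzero real constants.

Dr\u{a}g\u{a}nescu~\cite{Dra} discretizes~\eqref{eq:cont} by linear elements with a lumped inner product and builds multigrid preconditioners for the linear system of each SSNM step; see~\cite{DS} for a later development. His computations use \emph{grid sequencing}: the inactive set found on one grid supplies the initial guess on the next. The analysis in~\cite{Dra} concerns the inner iterations and leaves the number of outer ones aside. Yet in three of the four two-dimensional tables there, that number settles at three as the mesh is refined. We ask whether this value can be explained, and whether it persists on arbitrarily fine grids.

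The existing theory describes rates of convergence. The SSNM coincides with the primal-dual active set method of Bergounioux, Ito, and Kunisch~\cite{BIK}, and it converges locally superlinearly in function space~\cite{HIK,Ulb}. Hinterm\"uller and Ulbrich~\cite{HU} show that, under suitable complementarity assumptions, any prescribed linear rate holds in a mesh-independent neighborhood of the solution. Higher orders follow from a bound on the measure of the almost active set~\cite{Ulb,HV}, up to the quadratic rate of Casas and Mateos~\cite{CM}. For globalization we refer to Wachsmuth~\cite{Wac}. However, the method stops when the active sets repeat, which happens only at the exact discrete solution, and a rate does not say when this occurs. Local finite termination is known for each fixed discrete problem (cf.\ Fischer and Kanzow~\cite{FK}), but in a neighborhood that shrinks with the mesh size. Recently Papadopoulos and Hinterm\"uller~\cite{PH} have exhibited growing counts for several other kinds of constraints, while observing mesh-independent counts for control constraints.

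We show that the count is governed by the dimension. For almost all data it is at most $\lfloor\log_2d\rfloor+2$ on all fine grids (Theorem~\ref{thm:upper}). This requires no assumption on the size of $\beta$, on strict complementarity, or on the shape of the active sets. If $d\ge2$ and both the discretization and the free boundary are regular, then the bound is almost surely attained infinitely often (Theorem~\ref{thm:lower}). In the same regular setting the count is unbounded for data that are generic in the sense of Baire (Theorem~\ref{thm:baire}). Hence nondegeneracy of the free boundary does not by itself give mesh-independent termination. To our knowledge these counts have not been determined before.

The formula has a simple explanation. The initial guess misplaces the free boundary by about one mesh size $h$, and successive steps leave errors of order $h^2,h^4,h^8,\dots$ in the adjoint. Among the $h^{-d}$ nodal values of the scaled adjoint, the one nearest to a bound typically lies at distance $h^d$ from it. All nodes are therefore classified correctly after $k$ steps if $2^k>d$, and one more step produces the solution. To make this rigorous we move the data along finite-dimensional probes, as in~\cite{HSY}, and use a monotonicity estimate in the spirit of Wegner~\cite{Weg} and of smoothed analysis~\cite{ST}. The lower bounds require more, since we must find nodes in very thin layers along the free boundary. For this we average over local linear tilts of the adjoint, an idea modeled on Kaufman's proof of the projection theorem~\cite{Kau}.

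Section~\ref{sec:main} introduces the algorithm and states the results. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. In Section~\ref{sec:ex} we verify the hypotheses on examples, and Section~\ref{sec:concl} contains conclusions. Two auxiliary facts are proved in Appendix~\ref{sec:app}.

\section{Problem formulation and main results}\label{sec:main}

\subsection{Notation and discrete problem}
Let $\Omega$ be a bounded polyhedral Lipschitz domain, and let $\|\cdot\|$ and $\ip\cdot\cdot$ be the norm and inner product of $L^2(\Omega)$. We consider quasi-uniform conforming simplicial meshes $\mathcal T_j$ with element diameters comparable to $h=h_j=2^{-j}$. Each $\mathcal T_j$ refines $\mathcal T_{j-1}$. Its nodes are the vertices of $\mathcal T_{j-1}$, called \emph{coarse nodes}, and the midpoints of the edges of $\mathcal T_{j-1}$.

Let $P_i$, $1\le i\le N_j$, be the nodes of $\mathcal T_j$, boundary nodes included, let $\varphi_i$ be the nodal basis, and put $w_i=\int\varphi_i\asymp h^d$. For a set $S$ of nodes we write $w(S)=\sum_{i\in S}w_i$. On $\R^{N_j}$ we use the inner product $\ip uv_j=\sum w_iu_iv_i$, its norm $|u|_2$, and
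\[
|u|_1=\sum_i w_i|u_i|,\qquad |u|_\infty=\max_i|u_i|,\qquad
|u|_\Lip=|u|_\infty+\max_{i\ne l}\frac{|u_i-u_l|}{|P_i-P_l|}.
\]
Inside these norms a continuous function stands for its vector of nodal values. The letters $c,C$ denote positive constants independent of $j$, and we drop the level index when it is clear.

Given linear maps $K_j:\R^{N_j}\to L^2(\Omega)$, the discrete problem is
\begin{equation}\label{eq:disc}
\text{minimize }\ \tfrac12\|K_ju-y\|^2+\tfrac\beta2|u|_2^2\quad\text{subject to }\ a\le u_i\le b\ \text{ for all }i .
\end{equation}
Section~\ref{ssec:fe} puts the discretization of~\cite{Dra} in this form. We write $K_ju=\sum w_iu_ig_i^{(j)}$ with $g_i^{(j)}\in L^2(\Omega)$, so that $(K_j^*z)_i=\ip z{g_i^{(j)}}$. The following is assumed throughout.

\begin{condition}\label{cond:A}
The operators $K$ and $K_j$ have these properties.
\begin{enumerate}
\item[{\bf[a]}] There is a continuous map $g:\overline\Omega\to L^2(\Omega)$ with $(K^*z)(x)=\ip z{g(x)}$, and $\max_i\|g_i^{(j)}-g(P_i)\|\to0$ as $j\to\infty$.
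\item[{\bf[b]}] For all $z\in L^2(\Omega)$,
\[
\sum_i\int_{\supp\varphi_i}\bigl|(K^*z)(x)-(K_j^*z)_i\bigr|^2dx\le Ch^2\|z\|^2 .
\]
\end{enumerate}
\end{condition}

\subsection{Optimality conditions and the grid-sequenced SSNM}
Let $\Pi$ be the projection of $\R$ onto $[a,b]$, applied componentwise. The unique solution of~\eqref{eq:disc} is characterized by
\begin{equation}\label{eq:opt}
u=\Pi(q),\qquad q=\beta^{-1}K_j^*z,\qquad z=y-K_ju .
\end{equation}
We denote it by $u^{(j)},q^{(j)},z^{(j)}$, or simply by $u,q,z$. The superscript $(\infty)$ marks the corresponding quantities for~\eqref{eq:cont}. Define the \emph{margins} and their distribution function by
\[
t_i=\min(q_i-a,\ b-q_i),\qquad W_j(\eps)=w(\{i:|t_i|\le\eps\}).
\]
Thus $|t_i|=\dist(q_i,\{a,b\})$. Node $i$ is \emph{inactive} if $t_i>0$.

We record active sets by labels. Put $\lab(\xi)=-1,0,1$ according as $\xi\le a$, $a<\xi<b$, or $\xi\ge b$, and let $\Pi_{-1}(\xi)=a$, $\Pi_0(\xi)=\xi$, $\Pi_1(\xi)=b$.

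\begin{algorithm}[Level $j$, given the solution on level $j-1$]\label{alg}\
\begin{enumerate}
\item For each node $P_i$ consider the elements of $\mathcal T_{j-1}$ that contain it. If each of them has a vertex that is inactive on level $j-1$, let $i'$ be such a vertex. Otherwise let $i'$ be a vertex of one that has none. Always take the first admissible $i'$ in the numbering. Set $q^0_i=q^{(j-1)}_{i'}$ and $\ell^0=\lab(q^0)$.
\item For $k=0,1,\dots$ solve the linear system
\[
u^{k+1}_i=\Pi_{\ell_i^k}(q_i^{k+1}),\qquad q^{k+1}=\beta^{-1}K_j^*(y-K_ju^{k+1}),
\]
set $\ell^{k+1}=\lab(q^{k+1})$, and stop if $\ell^{k+1}=\ell^k$.
\end{enumerate}
\end{algorithm}

Step 2 is the SSNM of~\cite[Section~2.3]{Dra} with its free parameter equal to $\beta$. Step 1 sets $\ell_i^0=0$ exactly when $\supp\varphi_i$ is covered by the supports of the inactive basis functions of level $j-1$. This is the rule of~\cite[Section~5.2]{Dra}, extended to two bounds and to boundary nodes. Note that
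\begin{equation}\label{eq:rule}
\begin{gathered}
\text{if }\ell^0\text{ vanishes at a coarse node, then it vanishes at the}\\
\text{midpoints of all edges of }\mathcal T_{j-1}\text{ that end at this node.}
\end{gathered}
\end{equation}

Let $n_j(y)\le\infty$ be the number of linear systems solved; it is a Borel function of $y$. If $\ell^{k+1}=\ell^k$, then~\eqref{eq:opt} holds for $q^{k+1}$, so $\ell^k=\lab(q)$. Conversely, $\ell^k=\lab(q)$ gives $q^{k+1}=q$. Hence
\begin{equation}\label{eq:count}
n_j(y)=1+\min\{k\ge0:\ \ell^k=\lab(q)\}.
\end{equation}
In the analysis we let the iteration continue after it has become stationary.

\subsection{Main results}
A Borel subset of a separable Banach space is \emph{Gauss null} if it is null for every nondegenerate Gaussian measure, that is, every Gaussian measure not carried by a closed affine hyperplane~\cite{Phe}. ``Almost every $y$'' will mean every $y$ outside such a set. A property of almost every $y$ therefore holds with probability one after any data are perturbed by nondegenerate Gaussian noise, however small or smooth.

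\begin{theorem}\label{thm:upper}
Let $d\ge1$ and $ab\ne0$, and assume Condition~\ref{cond:A}. For almost every $y\in L^2(\Omega)$ there is $j_0(y)$ such that
\[
n_j(y)\le\lfloor\log_2d\rfloor+2\qquad\text{for all }j\ge j_0(y).
\]
Moreover, the elements of $\mathcal T_j$ on whose vertices $\ell^k$ is not constant have total measure $O(j^2h_j)$, uniformly in $k\ge0$.
\end{theorem}

\begin{remark}
The two-grid estimate~\cite[Theorem~2.2]{Dra} depends on the measure $\mu_j^{\rm in}$ of the numerical boundary of the current inactive set. In~\cite[Remark~2.3]{Dra} this measure is argued heuristically to be of order $h_j$. The numerical boundary lies within distance $O(h_j)$ of $\partial\Omega$ or of the elements in Theorem~\ref{thm:upper}. Hence $\mu_j^{\rm in}=O(h_j|\ln h_j|^2)$ at every iterate, for almost every $y$.
\end{remark}

The lower bounds need some control of gradients.

\begin{condition}\label{cond:B}
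There is a separable Banach space $X$, continuously and densely embedded in $L^2(\Omega)$, with these properties.
\begin{enumerate}
\item[{\bf[a]}] $|K_j^*v|_\Lip\le C\|v\|_X$ for $v\in X$, and $|K_j^*K_ju|_\Lip\le C|u|_2$ for $u\in\R^{N_j}$.
\item[{\bf[b]}] For each $y\in X$ we have $q^{(\infty)}\in C^1(\overline\Omega)$ and $|q^{(j)}-q^{(\infty)}|_\Lip\to0$.
\item[{\bf[c]}] For each $\psi\in C_c^\infty(\Omega)$ and $\eps>0$ there is $v\in X$ with $|\beta^{-1}K_j^*v-\psi|_\Lip\le\eps$ for all large $j$.
\end{enumerate}
\end{condition}

We call $y\in X$ \emph{regular} if the free boundary $\Gamma=\{x\in\overline\Omega:q^{(\infty)}(x)\in\{a,b\}\}$ is nonempty, lies in $\Omega$, and contains no critical point of $q^{(\infty)}$. The set $\mathcal R$ of regular data is open in $X$ (see Section~\ref{sec:lower}).

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $ab\ne0$, and assume Conditions~\ref{cond:A} and~\ref{cond:B}. For all $y\in\mathcal R$ outside a Gauss null subset of $X$,
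\[
\lceil\log_2d\rceil+1\le\liminf_{j\to\infty}n_j(y)\le\limsup_{j\to\infty}n_j(y)=\lfloor\log_2d\rfloor+2 .
\]
In particular, if $d=3$ then $n_j(y)=3$ for all large $j$. If $d=2$, then $n_j(y)\in\{2,3\}$ for all large $j$, and the value $3$ occurs infinitely often.
\end{theorem}

\begin{theorem}\label{thm:baire}
Under the hypotheses of Theorem~\ref{thm:lower}, every $y\in\mathcal R$ has $n_j(y)<\infty$ for all large $j$. Nevertheless, $\limsup_jn_j(y)=\infty$ for all $y$ in a dense $G_\delta$ subset of $\mathcal R$.
\end{theorem}

\section{Analysis of the upper bound}\label{sec:upper}
We first compute the effect of a change of data and of one Newton step, and then average over the data. Fix $\kappa>0$ with $\|g_i^{(j)}\|\le\kappa$ for all $i,j$, and put $\Lambda=\kappa^2/\beta$ and $\lambda=(1+\Lambda|\Omega|)^{-1}$. For $\chi\in[0,1]^{N_j}$, acting by multiplication, define
\[
J_\chi=(I+\beta^{-1}K_j\chi K_j^*)^{-1}.
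\]
Since $K_j\chi K_j^*=\sum w_i\chi_i\ip\cdot{g_i}g_i$, the operator $J_\chi$ is self-adjoint on $L^2(\Omega)$, and
\begin{equation}\label{eq:J}
\lambda I\le J_\chi\le I,\qquad\|J_\chi-J_{\chi'}\|\le\Lambda|\chi-\chi'|_1 .
\end{equation}

\begin{lemma}\label{lem:data}
For $y,y'\in L^2(\Omega)$ there is $\chi\in[0,1]^{N_j}$ such that the corresponding discrete solutions satisfy
\begin{equation}\label{eq:secant}
u-u'=\chi(q-q'),\qquad z-z'=J_\chi(y-y').
\end{equation}
Moreover, $\|z^{(j)}-z^{(\infty)}\|\le Ch(1+\|y\|)$.
\end{lemma}

\begin{proof}
The first identity holds because $\Pi$ is nondecreasing and $1$-Lipschitz. The second follows by substitution in~\eqref{eq:opt}. Now write $\bar z=z^{(\infty)}(y)$ and take $y'=\bar z+K_j\Pi(\beta^{-1}K_j^*\bar z)$. Then $z^{(j)}(y')=\bar z$, so $\|z^{(j)}(y)-\bar z\|\le\|y-y'\|$. For $\|\zeta\|=1$,
\[
\ip{y-y'}\zeta=\sum_i\int\varphi_i\Bigl[\Pi(\beta^{-1}K^*\bar z)\,K^*\zeta-\Pi\bigl(\beta^{-1}(K_j^*\bar z)_i\bigr)(K_j^*\zeta)_i\Bigr]dx .
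\]
Both $\Pi$ and $K^*\zeta$ are bounded, so Condition~\ref{cond:A}[b] bounds this by $Ch(1+\|\bar z\|)$. Finally, $\|\bar z\|\le\|y\|+C$.
\end{proof}

We call node $i$ \emph{mislabeled} at step $k$ if $\ell_i^k\ne\lab(q_i)$, and we introduce the \emph{defect}
\[
r_i^k=\Pi_{\ell_i^k}(q_i)-\Pi(q_i),\qquad\rho_k=|r^k|_1 .
\]
It vanishes at correctly labeled nodes. Inspection of the three labels shows that at a mislabeled node
\begin{equation}\label{eq:mis}
|t_i|\le|q_i^k-q_i|\quad\text{and}\quad|r_i^k|\le|q_i^k-q_i| .
\end{equation}

\begin{lemma}\label{lem:step}
If $\chi$ is the indicator of $\{i:\ell_i^k=0\}$, then
\begin{equation}\label{eq:error}
q^{k+1}-q=-\beta^{-1}K_j^*J_\chi K_jr^k .
\end{equation}
Consequently, whenever $|q^k-q|_\infty\le\eps$,
\begin{equation}\label{eq:rec}
|q^{k+1}-q|_\infty\le\Lambda\rho_k\le\Lambda\eps W_j(\eps).
\end{equation}
\end{lemma}

\begin{proof}
We have $u^{k+1}-u=\chi(q^{k+1}-q)+r^k$. With $\zeta=-K_j(u^{k+1}-u)$ this gives $q^{k+1}-q=\beta^{-1}K_j^*\zeta$ and $J_\chi^{-1}\zeta=-K_jr^k$, which is~\eqref{eq:error}. Since $\|K_jr^k\|\le\kappa\rho_k$, the estimate follows from~\eqref{eq:J} and~\eqref{eq:mis}.
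\end{proof}

For $v=(v_1,\dots,v_p)$ and $s\in\R^p$ we write $v_s=\sum s_\nu v_\nu$ and $y_s=y+v_s$. The following standard criterion is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:probe}
Let $E$ be a Borel subset of a separable Banach space $X$. Suppose there is a nonempty open set $\mathcal O\subset X^p$ such that $\{s:y_s\in E\}$ is Lebesgue null for all $v\in\mathcal O$ and $y\in X$. Then $E$ is Gauss null.
\end{lemma}

The next lemma shows that finitely many directions suffice to move all small margins on all fine grids. It is the only place in the upper bound where $ab\ne0$ is needed.

\begin{lemma}\label{lem:wegner}
For each $R>0$ there are $p$ and a nonempty open set $\mathcal O\subset L^2(\Omega)^p$ with the following property. For $v\in\mathcal O$, large $j$, and each node $i$, there is an index $\nu=\nu(i)$ such that, for all $y\in L^2(\Omega)$ and $\eps\ge0$,
\[
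\bigl|\{\xi\in[-1,1]:\ \|y+\xi v_\nu\|\le R,\ |t_i(y+\xi v_\nu)|\le\eps\}\bigr|\le C\eps .
\]
\end{lemma}

\begin{proof}
For data of norm at most $R$ we have $\|z^{(j)}\|\le R'$, with $R'$ independent of $j$. Put $a_0=\frac12\min(|a|,|b|)$ and $\kappa_0=\beta a_0/R'$. If $\|g_i\|\le\kappa_0$, then $|q_i|\le a_0$ and so $|t_i|\ge a_0$. The claim then holds with $C=2/a_0$ and any $\nu$.

Let $\mathcal O$ consist of the tuples for which the open balls of radius $\lambda\kappa_0/4$ about the $v_\nu$ cover the compact set $g(\overline\Omega)$. It is open, and nonempty for suitable $p$. For large $j$, each $g_i$ lies within $\lambda\kappa_0/2$ of some $v_\nu$. If $\|g_i\|>\kappa_0$, then for every $\chi$
\[
\ip{J_\chi v_\nu}{g_i}\ge\lambda\|g_i\|^2-\tfrac12\lambda\kappa_0\|g_i\|\ge\tfrac12\lambda\kappa_0^2 .
\]
By~\eqref{eq:secant}, all difference quotients of $\xi\mapsto q_i(y+\xi v_\nu)$ are at least $\lambda\kappa_0^2/(2\beta)$, and the claim follows.
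\end{proof}

Write $i'\sim i$ if $i'$ is a vertex of an element of $\mathcal T_{j-1}$ containing $P_i$, and put
\[
D_i=\max_{i'\sim i}|q^{(j-1)}_{i'}-q^{(j)}_i|\ \ge\ |q_i^0-q_i| .
\]

\begin{proposition}\label{prop:mean}
Fix $R$, a tuple $v\in\mathcal O$ from Lemma~\ref{lem:wegner}, and $y\in L^2(\Omega)$. Let $Q=[-1,1]^p$ and $Q_R=\{s\in Q:\|y_s\|\le R\}$. For large $j$, with all quantities evaluated at $y_s$,
\[
\int_{Q_R}W_j(\eps)\,ds\le C\eps,\qquad
\int_{Q_R}w(\{i:|t_i|\le D_i\})\,ds\le Ch,\qquad
\int_{Q_R}\rho_0\,ds\le Ch^2 .
\]
\end{proposition}

\begin{proof}
The first bound follows from Lemma~\ref{lem:wegner} and Fubini's theorem. Let $D_i^*(s)$ be the maximum of $D_i$ on the segment of $Q$ through $s$ in the coordinate direction $\nu(i)$. It is constant along that segment, so Lemma~\ref{lem:wegner} and~\eqref{eq:mis} bound the other two integrals by $C\sum w_i\int_QD_i^*$ and $C\sum w_i\int_Q(D_i^*)^2$, respectively. By the Cauchy--Schwarz inequality it suffices to prove
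\begin{equation}\label{eq:Dstar}
\sum_iw_i\int_Q(D_i^*)^2ds\le Ch^2 .
\end{equation}

For $i'\sim i$ put $g_{i'i}=g_{i'}^{(j-1)}-g_i^{(j)}$. The supports of the two nodal basis functions share an element of $\mathcal T_j$. Comparing both $(K_{j-1}^*\zeta)_{i'}$ and $(K_j^*\zeta)_i$ with $K^*\zeta$ on that element, we obtain from Condition~\ref{cond:A}[b]
\begin{equation}\label{eq:H1}
\sum_i\sum_{i'\sim i}w_i\ip\zeta{g_{i'i}}^2\le Ch^2\|\zeta\|^2,\qquad\zeta\in L^2(\Omega).
\end{equation}
By Lemma~\ref{lem:data}, $\|z^{(j-1)}-z^{(j)}\|\le Ch$ on $Q$, so $D_i\le Ch+\beta^{-1}\max_{i'\sim i}|\ip z{g_{i'i}}|$. The map $s\mapsto z=z^{(j)}(y_s)$ is Lipschitz, with $\|\partial_\nu z\|\le\|v_\nu\|$. The one-dimensional Sobolev inequality now gives
\[
\int_Q(D_i^*)^2ds\le Ch^2+C\sum_{i'\sim i}\int_Q\Bigl(\ip z{g_{i'i}}^2+\sum_{\nu=1}^p\ip{\partial_\nu z}{g_{i'i}}^2\Bigr)ds .
\]
Multiplying by $w_i$, summing, and applying~\eqref{eq:H1} yields~\eqref{eq:Dstar}.
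\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k_*=\lfloor\log_2d\rfloor+1$ and $\eps_k=(\Lambda j^2h)^{2^k}/(\Lambda j^2)$, so that $\eps_1=\Lambda j^2h^2$ and $\eps_{k+1}=\Lambda j^2\eps_k^2$. We combine Proposition~\ref{prop:mean} with Markov's inequality and the Borel--Cantelli lemma. For almost every $s\in Q_R$ and all large $j$ this gives
\[
\rho_0\le j^2h^2,\qquad w(\{i:|t_i|\le D_i\})\le j^2h,\qquad W_j(\eps_k)\le j^2\eps_k\quad(1\le k\le k_*).
\]
By~\eqref{eq:rec} and induction, $|q^k-q|_\infty\le\eps_k$ for $1\le k\le k_*$. Since $2^{k_*}>d$, we have $W_j(\eps_{k_*})=o(h^d)$. Eventually this is less than the weight of any single node, so it is zero. By~\eqref{eq:mis} no node is mislabeled at step $k_*$, and~\eqref{eq:count} gives $n_j\le k_*+1$.

Suppose $\ell^k$ is not constant on the vertices of $T\in\mathcal T_j$, and let $i'$ be a vertex of the element of $\mathcal T_{j-1}$ containing $T$. Some vertex $i$ of $T$ is then mislabeled or has $\lab(q_i)\ne\lab(q_{i'}^{(j-1)})$. In either case $|t_i|\le\max(D_i,\eps_1)$. Such nodes have total weight $O(j^2h)$, which proves the second assertion.

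Since $y$ was arbitrary and translates of $Q$ cover $\R^p$, Lemma~\ref{lem:probe} shows that the exceptional data of norm at most $R$ form a Gauss null set. We conclude by taking the union over $R\in\mathbb N$.
\end{proof}

\section{Analysis of the lower bounds}\label{sec:lower}
In this section $d\ge2$ and Condition~\ref{cond:B} holds. We first show that a defect of size $\rho_k$ mislabels, on one of finitely many patches of $\Gamma$, every node whose margin is negative and small compared with $\rho_k$. We then show that such nodes exist.

Let $y,y'\in X$, $f=\beta^{-1}K_j^*(y-y')$, and $e=q^{(j)}(y)-q^{(j)}(y')$. By~\eqref{eq:secant} we have $e=f-\beta^{-1}K_j^*K_j\chi e$. Pairing with $\chi e$ gives $|\chi e|_2^2\le\ip e{\chi e}_j\le\ip f{\chi e}_j$, so $|\chi e|_2\le|f|_2$. Condition~\ref{cond:B}[a] yields
\begin{equation}\label{eq:lip}
|e-f|_\Lip\le C|f|_2,\qquad|e|_\Lip\le C\|y-y'\|_X .
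\end{equation}
Letting $j\to\infty$ shows that $y\mapsto q^{(\infty)}(y)$ is continuous from $X$ to $C^1(\overline\Omega)$. Hence $\mathcal R$ is open.

Fix $\bar y\in\mathcal R$, with $\bar q=q^{(\infty)}(\bar y)$ and free boundary $\Gamma$. A statement holds \emph{locally} if there are an $X$-neighborhood $U$ of $\bar y$ and a level $j_1$ such that it holds, with uniform constants, for all $y\in U$ and $j\ge j_1$. By~\eqref{eq:lip} and Condition~\ref{cond:B}[b], $|q^{(j)}(y)-\bar q|_\Lip$ is locally as small as we please.

Choose $\delta_1>0$ so that the closed $\delta_1$-neighborhood $G$ of $\Gamma$ lies in $\Omega$, and so that $\nabla\bar q\ne0$ and $\dist(\bar q,\{a,b\})<(b-a)/4$ on $G$. On $G$ put $\sigma=1$ where $\bar q$ is closer to $a$, and $\sigma=-1$ where it is closer to $b$. Then $\sigma$ is continuous on $G$, and locally, for $P_i\in G$,
\begin{equation}\label{eq:t}
t_i=q_i-a\ \text{ if }\sigma(P_i)=1,\qquad t_i=b-q_i\ \text{ if }\sigma(P_i)=-1 .
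\end{equation}
We write $\mathcal N(B)$ for the set of coarse nodes in a set $B$. Margins and weights always refer to level $j$.

\subsection{Propagation of the defect}

\begin{lemma}\label{lem:geom}
The following hold locally.
\begin{enumerate}
\item[\rm(a)] $W_j(\eps)\le C(\eps+h)$ for all $\eps\ge0$.
\item[\rm(b)] There is $\eta>0$ such that each $i\in\mathcal N(G)$ is an endpoint of an edge of $\mathcal T_{j-1}$ whose midpoint $l$ satisfies $t_l\le t_i-3\eta h$.
\item[\rm(c)] For each fixed ball $B\subset G$ centered on $\Gamma$ there are $c_1,A,\eps_*>0$ such that $w(\{i\in\mathcal N(B):|t_i|\le\eps\})\ge c_1\eps$ whenever $Ah\le\eps\le\eps_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the nodal values of $q^{(j)}(y)-\bar q$ to $\overline\Omega$ without increasing their Lipschitz constant or maximum norm, and add $\bar q$. This gives a function $\hat q$ with $\hat q(P_i)=q_i$ that is close to $\bar q$ in the Lipschitz norm.

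(a) Cover $\Gamma$ by finitely many balls, on each of which $\hat q$ increases with slope at least $c$ in a fixed direction. Outside these balls $\hat q$ stays away from $a$ and $b$. By Fubini's theorem, $|\{\dist(\hat q,\{a,b\})\le\eps\}|\le C\eps$. If $|t_i|\le\eps$, then $\dist(\hat q,\{a,b\})\le\eps+Ch$ on $\supp\varphi_i$, and (a) follows.

(b) The elements of $\mathcal T_{j-1}$ around $P_i$ cover a ball of radius $ch$ about $P_i$. Hence the linear function $\sigma(P_i)\nabla\bar q(P_i)\cdot(x-P_i)$ is at most $-ch$ at one of their vertices. Take the midpoint of the edge to that vertex, and use the uniform continuity of $\nabla\bar q$ and the closeness of $\hat q$ to $\bar q$.

(c) Let $x$ be the center of $B$, and suppose $\bar q(x)=a$; the other case is the same. There is a fixed cylinder in $\frac12B$, with axis along $\nabla\bar q(x)$, such that $\hat q<a-\eps_*$ on one base and $\hat q>a+\eps_*$ on the other. Since $\hat q$ is uniformly Lipschitz, the part of the cylinder where $|\hat q-a|\le\eps/2$ has measure at least $c\eps$. It therefore meets at least $c\eps h^{-d}$ elements of $\mathcal T_{j-1}$. Their vertices lie in $B$ and satisfy $|t_i|\le\eps/2+Ch\le\eps$ if $A$ is large.
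\end{proof}

\begin{lemma}\label{lem:prop}
There are $c_0>0$, $\delta_0\in(0,\delta_1/2]$, and distinct points $x_1,\dots,x_M\in\Gamma$ such that, locally, $n_j<\infty$ and
\begin{align}
\rho_0&\ge c_0h\;w(\{i\in\mathcal N(G):\eta h\le t_i\le2\eta h\}),\label{eq:rho0}\\
\rho_{k+1}&\ge\min_{1\le m\le M}\ \sum_{\substack{|P_i-x_m|\le\delta_0\\-c_0\rho_k<t_i<0}}w_i|t_i|\qquad(k\ge0).\label{eq:rhok}
\end{align}
\end{lemma}

\begin{proof}
Both inequalities survive a decrease of $c_0$, so we may treat them separately.

Let $i$ belong to the set in~\eqref{eq:rho0}, and let $l$ be the midpoint from Lemma~\ref{lem:geom}(b), so that $t_l\le-\eta h$. If $\ell_i^0\ne0$, then $|r_i^0|\ge t_i\ge\eta h$. If $\ell_i^0=0$, then $\ell_l^0=0$ by~\eqref{eq:rule}, and $|r_l^0|=|t_l|\ge\eta h$. Each midpoint is used at most twice and all weights are comparable. This proves~\eqref{eq:rho0}.

For~\eqref{eq:rhok}, take $\psi\in C_c^\infty(\Omega)$ equal to $\sigma$ on $G$. Let $v$ be given by Condition~\ref{cond:B}[c] with $\eps=\frac12$, and set $c_0=\lambda\beta/(8\|v\|^2)$. By Condition~\ref{cond:A}[a] we can choose $\delta_0\le\delta_1/2$ so that, for large $j$,
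\begin{equation}\label{eq:equi}
\beta^{-1}\kappa\|g_i-g_l\|\le c_0\quad\text{whenever }|P_i-P_l|\le3\delta_0 .
\end{equation}
Let $x_1,\dots,x_M$ be a $\delta_0$-net of $\Gamma$. Choose $\eps_0<(b-a)/2$ so small that $\dist(\bar q(x),\{a,b\})\le2\eps_0$ implies $\dist(x,\Gamma)\le\delta_0$, and that locally $\Lambda W_j(\eps_0)\le\frac12$. The latter is possible by Lemma~\ref{lem:geom}(a).

Locally we have $|q-\bar q|_\infty\le\eps_0$ and $|q^0-q|_\infty\le\eps_0$. Then~\eqref{eq:rec} gives $|q^k-q|_\infty\le2^{-k}\eps_0$. There are finitely many possible iterates, so $q^k=q$ eventually, and $n_j<\infty$.

By~\eqref{eq:mis}, $r^k$ is supported within $\delta_0$ of $\Gamma$. At a mislabeled node with $\sigma=1$ both $q_i$ and $q_i^k$ are below $b$. There $\Pi(q_i)=\max(a,q_i)\ge\Pi_{\ell_i^k}(q_i)$, so $r_i^k\le0$. Symmetrically, $r_i^k\ge0$ where $\sigma=-1$. Thus $r_i^k=-\sigma(P_i)|r_i^k|$ on the support of $r^k$, and
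\[
-\beta^{-1}\ip{K_jr^k}v=-\ip{r^k}{\beta^{-1}K_j^*v}_j\ge\rho_k/2 .
\]
Let $e=q^{k+1}-q$. By~\eqref{eq:error} and~\eqref{eq:J},
\[
\sum_iw_i|r_i^k|\,\sigma(P_i)e_i=\beta^{-1}\ip{J_\chi K_jr^k}{K_jr^k}\ge\frac\lambda\beta\Bigl(\frac{\beta\rho_k}{2\|v\|}\Bigr)^2=2c_0\rho_k^2 .
\]
We may assume $\rho_k>0$. Then some node $i$ in the support of $r^k$ has $\sigma(P_i)e_i\ge2c_0\rho_k$. It lies within $2\delta_0$ of some $x_m$, and $\sigma$ is constant on that ball. By~\eqref{eq:error} and~\eqref{eq:equi}, $\sigma(P_l)e_l\ge c_0\rho_k$ whenever $|P_l-x_m|\le\delta_0$.

If such a node has $-c_0\rho_k<t_l<0$, then $0<t_l+\sigma(P_l)e_l\le\eps_0$. By~\eqref{eq:t} this means $\ell_l^{k+1}=0$, so $|r_l^{k+1}|=|t_l|$. Summing over these nodes gives~\eqref{eq:rhok}.
\end{proof}

\subsection{Distribution of small margins}
We now construct a probe along which margins can be used as coordinates. In the next lemma $t_i$ is defined by~\eqref{eq:t} for all data.

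\begin{lemma}\label{lem:coord}
Let $x_1,\dots,x_M$ be any distinct points of $\Gamma$. Put $p=M(d+1)$ and write $s=(\alpha_m,\tau_m)_{m\le M}$, with $\alpha_m\in\R$ and $\tau_m\in\R^d$. For every sufficiently small $\delta>0$ there is a nonempty open set $\mathcal O\subset X^p$ such that the following holds for $v\in\mathcal O$, $y\in X$, and large $j$.

Let $B_m=B(x_m,\delta)$. Obtain $\Phi(s)$ from $s$ by doing one of three things in each block $m$:
\begin{enumerate}
\item[\rm(i)] nothing;
\item[\rm(ii)] replace $\alpha_m$ by $t_i(y_s)$, for a node $P_i\in B_m$;
\item[\rm(iii)] do {\rm(ii)}, and also replace the component of $\tau_m$ along $P_l-P_i$ by the quotient $(t_l(y_s)-t_i(y_s))/|P_l-P_i|$, for a second node $P_l\in B_m$.
\end{enumerate}
Then $\Phi$ is a bijection of $\R^p$, and both $\Phi$ and $\Phi^{-1}$ are $2$-Lipschitz.
\end{lemma}

\begin{proof}
Let $\theta$ be a smooth function equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For small $\delta$ the balls $B(x_m,2\delta)$ are disjoint and lie in $G$. Put
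\[
\psi_s(x)=\sum_m\sigma(x_m)\bigl(\alpha_m+\tau_m\cdot(x-x_m)\bigr)\,\theta\Bigl(\frac{x-x_m}\delta\Bigr).
\]
For large $j$ we have $|\psi_s|_2\le C\delta^{d/2}|s|\le C\delta|s|$. Let $\mathcal O$ be the set of $v$ with
\[
\limsup_{j\to\infty}\ \max_{|s|=1}|\beta^{-1}K_j^*v_s-\psi_s|_\Lip<\delta .
\]
It is open by Condition~\ref{cond:B}[a] and nonempty by Condition~\ref{cond:B}[c]. The first inequality in~\eqref{eq:lip} gives
\[
|q^{(j)}(y_s)-q^{(j)}(y_{s'})-\psi_{s-s'}|_\Lip\le C\delta|s-s'|,
\]
with $C$ independent of $\delta$. Hence each new coordinate differs from the one it replaces by a $C\delta$-Lipschitz function of $s$. At most $2M$ coordinates are replaced, so $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz for small $\delta$. The contraction principle gives the claim.
\end{proof}

Apply this lemma to the points of Lemma~\ref{lem:prop}, with $\delta\le\delta_0$. Let $U\subset\mathcal R$ be an open neighborhood of $\bar y$ on which~\eqref{eq:t} and Lemmas~\ref{lem:geom} and~\ref{lem:prop} hold, with common constants $c_1,A,\eps_*$ for $B_1,\dots,B_M$. Fix $v\in\mathcal O$ and $y\in X$, and let $\Sigma=\{s:y_s\in U\}$. For an interval $I$ define the function of $s\in\Sigma$
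\[
F_m(I)=|I|^{-1}\,w(\{i\in\mathcal N(B_m):t_i(y_s)\in I\}).
\]

\begin{proposition}\label{prop:dist}
Let $I_j\subset[-Ch_j,Ch_j]$ be intervals that do not depend on $s$.
\begin{enumerate}
\item[\rm(a)] If $|I_j|\ge ch_j^{d-1}$, then $\liminf_j\min_mF_m(I_j)\ge c_1/2$ for almost every $s\in\Sigma$.
\item[\rm(b)] If $|I_j|\ge ch_j^d$, then for almost every $s\in\Sigma$ there are infinitely many $j$ with $\min_mF_m(I_j)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $m$, and enlarge $A$ so that $I_j\subset I_j'=[-Ah,Ah]$. By Lemma~\ref{lem:geom}(c), $F_m(I_j')\ge c_1/2$ for large $j$. It therefore suffices to show that
\[
Z_j=F_m(I_j)-F_m(I_j')=\sum_{i\in\mathcal N(B_m)}w_if(t_i),\qquad f=\frac{\mathbf 1_{I_j}}{|I_j|}-\frac{\mathbf 1_{I_j'}}{|I_j'|},
\]
tends to zero almost everywhere. Note that $\int f=0$, $\int|f|\le2$, and $\int f^2\le1/|I_j|$. Fix a nonnegative $\omega\in C_c^\infty(\Sigma)$ and put $E_{il}=\int f(t_i)f(t_l)\,\omega\,ds$. Substitution (ii) gives $E_{ii}\le C/|I_j|$.

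For $i\ne l$ let $\varrho=|P_i-P_l|$. Use substitution (iii) in block $m$ and (i) in the others, and call the two new coordinates $\xi_1,\xi_2$. Then
\begin{equation}\label{eq:Eil}
E_{il}=\int f(\xi_1)f(\xi_1+\varrho\xi_2)\,\Theta(\xi)\,d\xi,\qquad\Theta=\frac\omega{|\det D\Phi|}\circ\Phi^{-1}.
\end{equation}
The density $\Theta$ is bounded, and on its support the other $p-2$ coordinates stay in a fixed bounded set. Hence $|E_{il}|\le C/\varrho$.

To exploit $\int f=0$ we need to know that $\Theta$ varies little. On each of the finitely many sets where $\lab(q^{(j)}(y_s))$ is constant, $q^{(j)}(y_s)$ agrees with an affine function of $s$. Therefore, almost everywhere,
\[
\partial_\nu q^{(j)}(y_s)=\beta^{-1}K_j^*J_{\chi(s)}v_\nu,
\]
where $\chi(s)$ is the indicator of the inactive nodes. For $s,s'\in\Sigma$, Lemma~\ref{lem:geom}(a) gives
\[
|\chi(s)-\chi(s')|_1\le W_j(C|s-s'|)\le C(|s-s'|+h).
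\]
By~\eqref{eq:J}, $|D\Phi(s)-D\Phi(s')|\le C(|s-s'|+h)/\varrho$. Since $|\det D\Phi|\ge2^{-p}$, and $\omega$ is Lipschitz and vanishes outside $\Sigma$, we obtain
\[
|\Theta(\xi)-\Theta(\xi')|\le C(|\xi-\xi'|+h)/\varrho
\]
for all $\xi,\xi'$ outside a null set.

The integrand in~\eqref{eq:Eil} vanishes unless $|\xi_1|+|\xi_2|\le Ch/\varrho$. For almost every value of the other coordinates, $\Theta$ is within $Ch/\varrho^2$ of a constant on that region. The constant contributes nothing, as one sees by integrating first in $\xi_2$. Consequently
\[
|E_{il}|\le C\varrho^{-1}\min(1,h/\varrho^2)\le Ch^{1/3}\varrho^{-5/3}.
\]
As $d\ge2$, we have $\sum_{l\ne i}w_l|P_i-P_l|^{-5/3}\le C$. Hence
\[
\int Z_j^2\,\omega\,ds=\sum_{i,l}w_iw_lE_{il}\le C\bigl(h^{1/3}+h^d/|I_j|\bigr)\le Ch_j^{1/3}.
\]
This is summable in $j$, so $Z_j\to0$ almost everywhere on $\{\omega>0\}$. Since $\omega$ was arbitrary, (a) follows.

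(b) Let $Y_j=\prod_mF_m(I_j)$, and let $O\subset\Sigma$ be a ball. Expand $Y_j^2$ as a sum over choices of two nodes $i_m,l_m\in\mathcal N(B_m)$ for each $m$. In each term use substitution (ii) in the blocks with $i_m=l_m$, and (iii) in the others. Integration over the new coordinates of a block gives $1/|I_j|$ or $1/|P_{i_m}-P_{l_m}|$, respectively. Thus, with sums over $\mathcal N(B_m)$,
\begin{equation}\label{eq:L2}
\int_OY_j^2\,ds\le C\prod_m\Bigl(\sum_i\frac{w_i^2}{|I_j|}+\sum_{i\ne l}\frac{w_iw_l}{|P_i-P_l|}\Bigr)\le C .
\end{equation}

Next let $O'=B(s^0,\eps)\subset O$, with $\eps\le\eps_*$ and $s^0=(\alpha^0,\tau^0)$. Consider the tuples $(i_m)_m$ with $i_m\in\mathcal N(B_m)$ and $|t_{i_m}(y_{s^0})|\le\eps/(8M)$ for all $m$. By Lemma~\ref{lem:geom}(c), for large $j$ the products $\prod_mw_{i_m}$ over these tuples add up to at least $c\eps^M$.

For such a tuple use substitution (ii) in every block. Then $\Phi(O')$ contains $B(\Phi(s^0),\eps/2)$, which for large $j$ contains $I_j^M\times\{|\tau-\tau^0|<\eps/4\}$. So the set of $s\in O'$ for which all $t_{i_m}$ lie in $I_j$ has measure at least $c|I_j|^M\eps^{Md}$. Summing over the tuples gives
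\begin{equation}\label{eq:L1}
\liminf_{j\to\infty}\int_{O'}Y_j\,ds\ge c\,\eps^{M(d+1)}\ge c'|O'|,
\end{equation}
with $c'>0$ independent of $O'$.

By~\eqref{eq:L2}, a subsequence of $(Y_j)$ converges weakly in $L^2(O)$ to some $Y$. By~\eqref{eq:L1} and Lebesgue's differentiation theorem, $Y\ge c'$ almost everywhere. Fix $j_2$, and let $E$ be the subset of $O$ where $Y_j=0$ for all $j\ge j_2$. Then $\int_EY=0$, so $|E|=0$. This proves (b).
\end{proof}

\subsection{Proofs of the lower bounds}
By~\eqref{eq:count}, $\rho_k>0$ implies $n_j\ge k+2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We claim that for each $k\ge0$ with $2^k<d$ there is a constant $\gamma_k>0$ such that, for almost every $s\in\Sigma$,
\begin{equation}\label{eq:claim}
\rho_k\ge\gamma_kh^{2^{k+1}}\quad\text{for all large }j .
\end{equation}
For $k=0$ this follows from~\eqref{eq:rho0} and Proposition~\ref{prop:dist}(a) with $I_j=[\eta h,2\eta h]$.

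Suppose~\eqref{eq:claim} holds for $k-1$. Put $\eps=c_0\gamma_{k-1}h^{2^k}/3$ and $I_j=[-2\eps,-\eps]$. Then~\eqref{eq:rhok} gives
\[
\rho_k\ge\eps^2\min_mF_m(I_j)\quad\text{for all large }j .
\]
If $2^k<d$, Proposition~\ref{prop:dist}(a) applies and yields~\eqref{eq:claim}. If $2^k=d$, Proposition~\ref{prop:dist}(b) yields $\rho_k>0$ for infinitely many $j$.

The largest $k$ with $2^k<d$ is $\lceil\log_2d\rceil-1$, and the largest with $2^k\le d$ is $\lfloor\log_2d\rfloor$. Hence $\liminf n_j\ge\lceil\log_2d\rceil+1$ and $\limsup n_j\ge\lfloor\log_2d\rfloor+2$ for almost every $s\in\Sigma$. By Lemma~\ref{lem:probe} the exceptional data in $U$ form a Gauss null set, and countably many such neighborhoods cover $\mathcal R$.

Finally, the dense embedding of $X$ in $L^2(\Omega)$ carries nondegenerate Gaussian measures to nondegenerate Gaussian measures. Thus Theorem~\ref{thm:upper} holds for almost every $y\in X$ and gives the upper bound.
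\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:baire}]
Finiteness is part of Lemma~\ref{lem:prop}. Fix $n\in\mathbb N$ and $\bar y\in\mathcal R$, and let $x_1,\dots,x_M$ be as in that lemma. Since $\Gamma$ is a manifold of dimension $d-1\ge1$, we can choose distinct points $x_{m,k}\in\Gamma\cap B(x_m,\delta_0/2)$ for $1\le m\le M$ and $0\le k\le n$. Apply Lemma~\ref{lem:coord} to all these points, with $\delta\le\delta_0/2$ and $y=\bar y$.

Let $i(m,k)$ be a coarse node nearest to $x_{m,k}$. Then $t_{i(m,k)}(\bar y)\to0$ as $j\to\infty$. Put $\underline w=\min_iw_i$, $\gamma_0=c_0h\underline w$, and $\gamma_k=c_0\underline w\gamma_{k-1}/2$. Consider the conditions
\[
\eta h<t_{i(m,0)}<2\eta h,\qquad-c_0\gamma_{k-1}<t_{i(m,k)}<-\tfrac12c_0\gamma_{k-1}\quad(1\le k\le n),
\]
for all $m$. All these intervals shrink to $0$ as $j\to\infty$. Use substitution (ii) in every block. Since $\Phi$ is onto and $\Phi^{-1}$ is $2$-Lipschitz, there are $s_j\to0$ such that the conditions hold on level $j$ at $\bar y+v_{s_j}$. They then hold on an open set containing this point.

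On that set, for large $j$, \eqref{eq:rho0} and~\eqref{eq:rhok} give $\rho_k\ge\gamma_k>0$ for $0\le k\le n$ by induction. Hence $n_j\ge n+2$ there. We have shown that the interior of $\{y\in\mathcal R:n_j(y)\ge n\text{ for some }j\ge n\}$ is dense in $\mathcal R$. Intersecting over $n$ and applying Baire's theorem completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Finite element discretizations}\label{ssec:fe}
Let $d\le3$, and let $\mathcal V_j\subset H_0^1(\Omega)$ be the linear finite element space. Suppose that $K^*:L^2(\Omega)\to H^2(\Omega)\cap H_0^1(\Omega)$ is bounded, and that the operators $\widehat K_j:\mathcal V_j\to\mathcal V_j$ satisfy
\begin{equation}\label{eq:fe}
\|Ku-\widehat K_ju\|\le Ch^2\|u\|,\qquad\|\widehat K_ju\|_{H^1}\le C\|u\|\qquad(u\in\mathcal V_j).
\end{equation}
Apart from the boundary condition, these assumptions follow from~\cite[Condition~2.1]{Dra}. They hold for the Galerkin discretization of the Dirichlet solution operator $K=(-\Delta)^{-1}$ on a convex domain.

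Let $E_j$ send nodal values to the function that takes these values on the barycentric dual cells. The cells have measures $w_i$, so $\|E_ju\|=|u|_2$. Put $K_ju=E_j\widehat K_j\sum u_i\varphi_i$, the sum running over interior nodes. The boundary values of $u$ then decouple, and~\eqref{eq:disc} is the discrete problem of~\cite{Dra} with $y$ represented by its cell averages.

\begin{proposition}\label{prop:fe}
These operators satisfy Condition~\ref{cond:A}.
\end{proposition}

\begin{proof}
Since $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$, the kernel $g$ exists, is $\frac12$-H\"older continuous, and vanishes on $\partial\Omega$. At boundary nodes $g_i=0=g(P_i)$. At an interior node let $\phi=\varphi_i/w_i$. Then $\|\phi\|\le Ch^{-d/2}$, and $K\phi$ is an average of $g$ over $\supp\varphi_i$. By~\eqref{eq:fe}, $\|\widehat K_j\phi-g(P_i)\|\le Ch^{1/2}$. Let $\pi_j$ be the $L^2$-projector onto $\mathcal V_j$. The operators $E_j\pi_j$ are uniformly bounded and converge strongly to the identity, hence uniformly on the compact set $g(\overline\Omega)$. As $g_i=E_j\pi_j\widehat K_j\phi$, part [a] follows.

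For [b] let $f=K^*z$. Put $f_i=\ip f{\varphi_i}/w_i$ at interior nodes and $f_i=0$ at boundary nodes. The Poincar\'e and Friedrichs inequalities on patches give $\sum_i\int_{\supp\varphi_i}|f-f_i|^2\le Ch^2\|z\|^2$. For $u\in\mathcal V_j$, the bound $\|E_j\widehat K_ju-\widehat K_ju\|\le Ch\|\widehat K_ju\|_{H^1}$ and~\eqref{eq:fe} give
\[
\sum_iw_i\bigl((K_j^*z)_i-f_i\bigr)u_i=\ip z{E_j\widehat K_ju-Ku}\le Ch\|z\|\,|u|_2 .
\]
Hence $|K_j^*z-(f_i)_i|_2\le Ch\|z\|$, and [b] follows.
\end{proof}

\begin{proposition}\label{prop:poisson}
Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, let $K=(-\Delta)^{-1}$, and let $\widehat K_j$ be the Galerkin operator. Let $\mathcal T_j$ be the uniform mesh obtained by cutting each grid cube of side $h$ into the $d!$ standard simplices around a diagonal of fixed direction. Then Condition~\ref{cond:B} holds with $X=C_0(\Omega)$, the space of continuous functions vanishing on $\partial\Omega$. Moreover, $\mathcal R\ne\emptyset$.
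\end{proposition}

\begin{proof}
On this mesh $\widehat K_j=(-\Delta_h)^{-1}\mathbf M$. Here $\Delta_h$ is the $(2d+1)$-point Dirichlet Laplacian, and $\mathbf M$, the mass matrix divided by $h^d$, is a symmetric local average. Hence $K_j^*z=\mathbf M(-\Delta_h)^{-1}\bar z$, where $\bar z$ is the vector of cell averages of $z$. For vectors vanishing at the boundary we have $|\mathbf Mf-f|_\infty\le Ch|f|_\Lip$, so $\mathbf M$ is uniformly bounded in $|\cdot|_\Lip$. Lemma~\ref{lem:brandt} therefore gives
\begin{equation}\label{eq:Linf}
|K_j^*z|_\Lip\le C\|z\|_{L^\infty},\qquad|\widehat K_ju|_\Lip\le C|u|_\infty .
\end{equation}
Also $\|K_ju\|_{L^\infty}\le C|u|_2$, by $H^2$-regularity, \eqref{eq:fe}, and an inverse inequality. This proves [a].

Next we show that $|K_j^*z-K^*z|_\Lip\to0$ for $z\in X$. For finite sums of products of sines $\sin(\pi n_1x_1)\cdots\sin(\pi n_dx_d)$ this follows from Taylor expansion and Lemma~\ref{lem:brandt}. Such sums are dense in $X$. The general case then follows from~\eqref{eq:Linf} and the boundedness of $K=K^*:L^\infty(\Omega)\to C^1(\overline\Omega)$, which holds by odd reflection and interior regularity. Taking $v=-\beta\Delta\psi$ proves [c].

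For $y\in X$ we have $z^{(\infty)}\in X$. The difference $z^{(j)}-z^{(\infty)}=Ku^{(\infty)}-K_ju^{(j)}$ tends to zero in $L^2(\Omega)$ by Lemma~\ref{lem:data}. By~\eqref{eq:Linf} it is uniformly Lipschitz up to an error $O(h)$, so it tends to zero uniformly. Now [b] follows from~\eqref{eq:Linf} and the preceding paragraph.

Finally, choose $\psi\in C_c^\infty(\Omega)$ that takes the value $a$ and has $a$ and $b$ as regular values. For $y=-\beta\Delta\psi+K\Pi(\psi)$ we have $q^{(\infty)}=\psi$, so $y\in\mathcal R$.
\end{proof}

\subsection{Gaussian blurring}
The theorems also apply in higher dimensions. For any $d$, let $g(x)$ be the restriction to $\Omega$ of $\exp(-|\cdot-x|^2)$, and let $g_i^{(j)}=g(P_i)$. Take a closed ball $B\supset\Omega$. Then $K^*$ maps $L^2(\Omega)$ boundedly into $C^1(B)$, and $K_j^*z$ is the vector of nodal values of $K^*z$. Condition~\ref{cond:A} follows, and so do parts [a] and [b] of Condition~\ref{cond:B} with $X=L^2(\Omega)$, the latter by Lemma~\ref{lem:data}.

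The range of $K^*$ is dense in $C^1(B)$. Indeed, a functional annihilating it is a compactly supported distribution whose convolution with the Gaussian vanishes on $\Omega$. This convolution is analytic, so it vanishes everywhere, and the distribution is zero. Part [c] follows. To see that $\mathcal R\ne\emptyset$, take $y=z+K\Pi(\beta^{-1}K^*z)$, with $\beta^{-1}K^*z$ close in $C^1$ to the function $\psi$ used above.

\subsection{Further remarks}
Our results are asymptotic, and we do not estimate the level $j_0(y)$. The two-dimensional runs in~\cite[Section~5.3]{Dra} take three outer iterations on every grid with at least $512$ intervals per side. Those in~\cite[Section~5.2]{Dra} reach three at $1024$ intervals for $\beta=10^{-4}$, and still take four at $2048$ for $\beta=10^{-5}$. These runs motivated our question, but most of them use $a=0$, which our theorems exclude.

A more accurate start saves one step. Suppose Step 1 of Algorithm~\ref{alg} is replaced by any rule with $|q^0-q^{(j)}|_\infty=O(h^2)$. Interpolating the coarse adjoint is such a rule whenever it is second-order accurate in the maximum norm. The induction in the proof of Theorem~\ref{thm:upper} then starts one step earlier, and gives $n_j\le\lfloor\log_2d\rfloor+1$ for almost every $y$ and large $j$. For $d\le3$ this is at most two linear solves per grid, which by Theorem~\ref{thm:lower} the transfer of inactive sets does not achieve for $d=2,3$.

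\section{Conclusions}\label{sec:concl}
For lumped linear controls and nonzero constant bounds, the grid-sequenced SSNM almost surely stops after at most three linear solves on all fine grids in two and three dimensions. For regular discretizations and regular data this number cannot be lowered, and the restriction to almost all data cannot be dropped. When $d$ is a power of two, Theorem~\ref{thm:lower} leaves two candidates for $\liminf n_j$. In particular, we have not decided whether two solves suffice on infinitely many grids when $d=2$. A zero bound together with Dirichlet conditions, for which the free boundary may reach $\partial\Omega$, also remains to be treated.

\appendix
\section{Two auxiliary results}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $\mu$ be a nondegenerate Gaussian measure on $X$. Its Cameron--Martin space is dense in $X$, and translations by its elements preserve $\mu$-null sets~\cite[Sections~2.4 and~3.6]{Bog}. Choose $v\in\mathcal O$ with all components in that space. By Fubini's theorem,
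\[
\int_{\R^p}\mu(E-v_s)\,ds=\int_X|\{s:y+v_s\in E\}|\,d\mu(y)=0 .
\]
Hence $\mu(E-v_s)=0$ for some $s$, and so $\mu(E)=0$.
\end{proof}

The following estimate is classical, as is its proof by reflection; see Brandt~\cite{Bra}.

\begin{lemma}\label{lem:brandt}
On the uniform grid in $(0,1)^d$ we have $|(-\Delta_h)^{-1}f|_\Lip\le C|f|_\infty$.
\end{lemma}

\begin{proof}
Let $|f|_\infty=1$. Extend $\phi=(-\Delta_h)^{-1}f$ to be odd and $2$-periodic in each variable, so that $|\Delta_h\phi|\le1$ on the whole grid. Let $x_1=c$ be a plane midway between two adjacent grid planes. Put $\xi=x_1-c$ and
\[
V(x)=\phi(c+\xi,x')-\phi(c-\xi,x'),\qquad H(x)=\xi(1-\xi)+h^2/4 .
\]
The functions $H\pm V$ are periodic in $x'$ and satisfy $-\Delta_h(H\pm V)\ge0$. Their values at $\xi=-h/2$ and $\xi=1+h/2$ are the negatives of those at $\xi=h/2$ and $\xi=1-h/2$, respectively. A negative minimum over the slab $0<\xi<1$ would propagate to the layer $\xi=h/2$, where it contradicts the inequality. Thus $|V|\le H$ on the slab. At $\xi=h/2$ this says that neighboring values of $\phi$ in the $x_1$ direction differ by at most $h/2$. The other directions are the same, and $\phi$ vanishes on the boundary.
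\end{proof}

\end{document}
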